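# On the Exact High-Rate Equivocation of a Class of Parallel Gaussian Relay-Eavesdropper Channels with a Deaf Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel Gaussian relay-eavesdropper channel with a relay that cannot hear the source and a power constraint on each subchannel. We derive an outer bound on the sum of rate and equivocation, under a condition on the relay's gains, and an inner bound in which the source and the relay share a lattice. If the eavesdropper is no noisier than the destination on any subchannel, and explicit inequalities on the gains and powers hold, the bounds meet exactly at finite power. They meet at the full rate and on an explicit interval of rates below it, where the gain over Gaussian noise forwarding can be arbitrarily large. If instead the eavesdropper is at least as noisy on every subchannel, Gaussian noise forwarding is optimal at the full rate, for all positive gains and powers.

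## I. Introduction

Lai and El Gamal [2] showed that a relay can provide secrecy without hearing the source, by sending dummy codewords. This is called noise forwarding (NF). Awan, Zaidi and Vandendorpe [1] extended the model to parallel subchannels and bounded its rate-equivocation region. For a deaf relay, [1, Theorem 4] states that NF with Gaussian codebooks attains the secrecy capacity. This cannot hold in general, because that formula is bounded in the powers while structured codes give unbounded secrecy rates [5]. The journal version [3] keeps the claim only under an additional condition.

With one subchannel, the model is the wiretap channel with a helper. Computable bounds for it are given in [4]. It has 1/2 secure degree of freedom for almost all gains [6], and finer approximations appear in [7], [8]. These results leave gaps at finite power. We know of no earlier exact point on the rate-equivocation trade-off, with positive equivocation, when the eavesdropper has the better source link.

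In this paper we find a segment of such points for an explicit class of channels (Theorem 3). On the segment, each bit of rate given up buys exactly one bit of equivocation. For three or more subchannels with distinct gain ratios favouring the destination, and large enough powers, this settles the trade-off outside an interval of rates of bounded length (Corollary 1).

We also identify what the expressions in [1, Theorem 4] measure. When the eavesdropper is the noisier receiver on every subchannel, they give the exact equivocation at the full rate (Theorem 4). We do not determine the secrecy capacity itself, and we do not treat a relay that hears the source.

Our converse follows the outline of Xie and Ulukus [6]: the relay's randomness must cover the equivocation, and it occupies part of the destination's signal. Their argument loses additive constants. We avoid the loss with a path of auxiliary receivers (cf. [9]) along which the Sato-type bound of [4] has a telescoping form.

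The end of this path tells us how to scale the lattice in the inner bound. Scaled lattices come from Zhu and Gastpar [10] and were used for secrecy in [11]. We also use joint decoding of two users sharing a linear code [12], dithered Gaussian shaping [13], and the orthogonality behind dirty-paper coding [14]. Theorem 4 uses the corner-point method of Polyanskiy and Wu [15].

Logarithms are to base 2, $\mathcal C(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$. Sums over $l$ run from $1$ to $L$. A signal written without $l$ collects all subchannels and time instants. Inequalities between vectors hold componentwise.

## II. The Parallel Channel with a Deaf Relay

On subchannel $l$, the destination and the eavesdropper receive the length-$n$ vectors

$$Y_l=X_{1l}+\sqrt{\rho_{1l}}\,X_{2l}+Z_l,\qquad Y_{2l}=X_{1l}+\sqrt{\rho_{2l}}\,X_{2l}+Z_{2l}.$$

The noises are independent, white and Gaussian, with variances $\sigma_l^2$ and $\sigma_{2l}^2$. A stochastic encoder maps a uniform message $W$ to $X_1$. The relay input $X_2$ is any random sequence independent of $(W,X_1)$. The inputs satisfy

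$$\mathbb E\|X_{jl}\|^2\le nP_{jl},\qquad j=1,2,\quad l=1,\dots,L. \tag{1}$$

All gains, variances and powers are positive. In [1] only the sums of (1) over $l$ are imposed, a case addressed in Theorem 1.

A pair $(R,R_e)$ is achievable if some sequence of codes has rate tending to $R$, vanishing error probability, and $\liminf\frac1nH(W|Y_2)\ge R_e$. The achievable pairs form a closed set. We write $R_e^\star(R)$ for the largest equivocation achievable at rate $R$.

The full rate and the secrecy capacity without the relay are, respectively,

$$C_0=\sum_l\mathcal C\Big(\frac{P_{1l}}{\sigma_l^2}\Big),\qquad C_w=\sum_l\Big[\mathcal C\Big(\frac{P_{1l}}{\sigma_l^2}\Big)-\mathcal C\Big(\frac{P_{1l}}{\sigma_{2l}^2}\Big)\Big]^+.$$

With relay powers $Q_l\le P_{2l}$, Gaussian NF achieves rate $C_0$ with equivocation $\min\{F_1(Q),F_2(Q)\}$ [1, Theorem 2], [2, Theorem 3], where

$$F_1(Q)=\sum_l\Big[\mathcal C\Big(\frac{P_{1l}+\rho_{1l}Q_l}{\sigma_l^2}\Big)-\mathcal C\Big(\frac{P_{1l}+\rho_{2l}Q_l}{\sigma_{2l}^2}\Big)\Big],$$

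$$F_2(Q)=C_0-\sum_l\mathcal C\Big(\frac{P_{1l}}{\sigma_{2l}^2+\rho_{2l}Q_l}\Big).$$

These are the two expressions in [1, Theorem 4].

## III. Bounds on the Rate-Equivocation Region

Both bounds involve the quantities

$$A=\sum_l\Big[\mathcal C\Big(\frac{\rho_{1l}P_{2l}}{P_{1l}+\sigma_l^2}\Big)-\mathcal C\Big(\frac{\rho_{2l}P_{2l}}{P_{1l}+\sigma_{2l}^2}\Big)\Big],\qquad \theta_l=\sqrt{\frac{\rho_{1l}}{\rho_{2l}}}\;\frac{P_{1l}+\sigma_{2l}^2}{P_{1l}+\sigma_l^2}.$$

### A. Outer bound

**Theorem 1.** Suppose that $\rho_{1l}\ge\rho_{2l}$ and $\theta_l\ge1$ for every $l$. Then every achievable pair satisfies

$$R+R_e\le\Sigma:=C_0+A+C_w. \tag{2}$$

If, in addition, neither $\partial\Sigma/\partial P_{1l}$ nor $\partial\Sigma/\partial P_{2l}$ depends on $l$ at the given powers, then (2) also holds when only the totals $\sum_lP_{1l}$ and $\sum_lP_{2l}$ are imposed.

*Proof:* See Appendix I. ∎

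*Remark 1:* The additional condition holds at any positive allocation that maximizes $\Sigma$ for the given totals. The condition on the gains cannot be dropped. If $\sigma_{2l}=\sigma_l$ and $\rho_{1l}<\rho_{2l}$ for all $l$, then $\Sigma<C_0$, although $(C_0,0)$ is achievable.

### B. Achievable rate-equivocation region

Define

$$\Gamma_l=\frac{\rho_{1l}P_{1l}P_{2l}}{\theta_l^2\sigma_l^2\,(P_{1l}+\rho_{1l}P_{2l}+\sigma_l^2)},\qquad G=\frac12\sum_l\log\Gamma_l,$$

$$D(p,q)=\frac12\sum_l\log\big(q^2+\Gamma_l(q\theta_l-p)^2\big),\qquad D=\min_{p,q\in\mathbb Z,\ q\ge1}D(p,q).$$

The minimum is attained. It is zero if all the $\theta_l$ equal the same integer, and positive otherwise.

**Theorem 2.** For all channel parameters and all $0\le\Delta\le C_0$,

$$R_e^\star(C_0-\Delta)\ge A+\min\{\Delta,\ D,\ G-\Delta\}. \tag{3}$$

*Proof:* See Appendix II. ∎

The source signal and a scaled relay signal lie in cosets of one lattice that spans all subchannels. The scaling is chosen so that, for Gaussian inputs, their noiseless sum tells the eavesdropper nothing further about the relay signal. The term $D$ limits how well the destination can separate two points of the same lattice.

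## IV. Exact Results

### A. Stronger eavesdropper

**Theorem 3.** Suppose that $\sigma_{2l}\le\sigma_l$ and $\theta_l\ge1$ for every $l$, and that $G\ge0$. Then, for $C_0-\min\{D,G/2\}\le R\le C_0$,

$$R_e^\star(R)=\sum_l\Big[\mathcal C\Big(\frac{P_{1l}+\rho_{1l}P_{2l}}{\sigma_l^2}\Big)-\mathcal C\Big(\frac{\rho_{2l}P_{2l}}{P_{1l}+\sigma_{2l}^2}\Big)\Big]-R. \tag{4}$$

Under the additional condition of Theorem 1, the same holds with total power constraints.

*Proof:* The hypotheses give $\rho_{1l}\ge\rho_{2l}$ and $C_w=0$. They also give $\Gamma_l\le P_{1l}/\sigma_l^2$, so $G\le C_0$. Put $\Delta=C_0-R$. Theorem 1 gives $R_e^\star\le A+\Delta$, which is the right side of (4). Since $\Delta\le\min\{D,G/2\}$, the minimum in (3) equals $\Delta$. ∎

*Remark 2:* In particular $R_e^\star(C_0)=A$. This exceeds $F_1$ at full relay power by

$$\sum_l\big[\mathcal C(P_{1l}/\sigma_{2l}^2)-\mathcal C(P_{1l}/\sigma_l^2)\big].$$

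Gaussian NF pays this amount for the eavesdropper's better source link. The lattice recovers all of it at no cost in rate, and no code recovers more.

**Corollary 1.** Suppose that $\sigma_{2l}\le\sigma_l$ and $\rho_{1l}>\rho_{2l}$ for every $l$, and that each value of $\rho_{1l}/\rho_{2l}$ occurs on fewer than $L/2$ subchannels. Multiply all powers by $\Omega$, and put $R_0=C_0-G/2$ and $\psi=C_0-A-G$. For every sufficiently large $\Omega$,

$$R_e^\star(R)=\begin{cases}R,&0\le R\le R_0-\psi,\\ C_0+A-R,&R_0\le R\le C_0.\end{cases}$$

Each interval has length $\frac L4\log\Omega+O(1)$, whereas $\psi\to\sum_l\mathcal C\big(P_{1l}/(\rho_{2l}P_{2l})\big)$.

*Proof:* As $\Omega\to\infty$, we have $\theta_l\to\sqrt{\rho_{1l}/\rho_{2l}}>1$, and $\Gamma_l/\Omega$ tends to a positive limit. Hence $G=\frac L2\log\Omega+O(1)$.

There is a constant $c>0$ such that, for large $\Omega$, every fraction $p/q$ is at distance at least $c$ from $\theta_l$ for at least $(L+1)/2$ indices $l$. Each such index contributes at least $\frac12\log(c^2\Gamma_l)$ to $D(p,q)$, and the other terms are nonnegative. Thus, for large $\Omega$,

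$$D\ge\tfrac{L+1}4\log\Omega-O(1)\ge G/2.$$

Theorem 3 now gives the second line.

At $R_0$ the equivocation is $R_0-\psi$. Regard a code for this point as one use of a wiretap channel with input $W$. Wiretap coding over this channel [16] gives the first line. The limit of $\psi$ follows by substitution. ∎

Since $F_1$ is bounded over all powers, the improvement on Gaussian NF is unbounded.

### B. Noisier eavesdropper

**Theorem 4.** Suppose that $\sigma_{2l}\ge\sigma_l$ for every $l$. Then, under (1), for all positive gains and powers,

$$R_e^\star(C_0)=\max_{0\le Q_l\le P_{2l}}\min\{F_1(Q),F_2(Q)\}.$$

*Proof:* Gaussian NF achieves this value. The converse is in Appendix III. ∎

*Remark 3:* Some channels with both kinds of subchannel are solved by mode selection. Assume the gain conditions of Theorem 1. Suppose that $G\ge0$ when summed over the subchannels with $\sigma_{2l}<\sigma_l$, and that $F_1\le F_2$ at full relay power when summed over the rest. The lattice scheme on the first group and Gaussian NF on the second then attain (2), so $R_e^\star(C_0)=A+C_w$.

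## V. Numerical Results

Take one subchannel with $P_1=P_2=100$, $\sigma^2=1$, $\sigma_2^2=0.1$, $\rho_1=6$ and $\rho_2=1$. The eavesdropper hears each transmitter better than the destination does. Hence $F_1\le0$ at all powers, and [1, Theorem 4] gives zero.

To three decimals, $\theta=2.428$, $C_0=3.329$, $A=0.898$, $D=0.935$ and $G/2=0.965$. Theorem 3 gives

$$R_e^\star(R)=4.227-R,\qquad 2.394\le R\le3.329.$$

The optimal equivocation is therefore 0.898 bit at the full rate and 1.833 bits at the other end of the segment. It follows that the secrecy capacity lies between 1.83 and 2.12 bits. The bounds of [4] place it between 0 and 3.33 bits.

## Appendix I: Proof of Theorem 1

Subtracting the input means only shifts the outputs and lowers the powers, so we take the inputs to have mean zero. Let $B_1,\dots,B_L$ be independent standard Brownian motions in $\mathbb R^n$, independent of $(W,X_1,X_2)$. For a positive vector $\tau$, write $B(\tau)=(B_l(\tau_l))_l$.

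We use the standard bound for degraded Gaussian channels. If $V$ is independent of $B$, $\mathbb E\|V_l\|^2\le nv_l$ and $\tau\le\tau'$, then

$$I(V;V+B(\tau))-I(V;V+B(\tau'))\le n\sum_l\big[\mathcal C(v_l/\tau_l)-\mathcal C(v_l/\tau_l')\big]. \tag{5}$$

The left side equals $I(V;V+B(\tau)\mid V+B(\tau'))$, and (5) follows by linear estimation and the maximum-entropy inequality.

**a) A path of receivers.** Put $\kappa_l=\sqrt{\rho_{2l}}/(P_{1l}+\sigma_{2l}^2)$ and define

$$O_l(\tau)=X_{1l}+\kappa_l(P_{1l}+\tau_l)X_{2l}+B_l(\tau_l),\qquad \phi(\tau)=\sum_l\mathcal C\big(\kappa_l^2(P_{1l}+\tau_l)P_{2l}\big).$$

We claim that for $\tau\le\tau'$ and $M\in\{W,X_2\}$,

$$I(M;O(\tau'))-I(M;O(\tau))\le n[\phi(\tau')-\phi(\tau)]. \tag{6}$$

The left side is at most $I(X_1,X_2;O(\tau')-O(\tau)\mid O(\tau))$. Let $\epsilon_l=\tau_l'-\tau_l$. Component $l$ of $O(\tau')-O(\tau)$ is $\kappa_l\epsilon_lX_{2l}$ plus Gaussian noise of variance $\epsilon_l$. This noise is independent of $(X_1,X_2,O(\tau))$.

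Let $p_{jl}=\frac1n\mathbb E\|X_{jl}\|^2$ be the actual powers. The best estimate of $X_{2l}$ by a scalar multiple of $O_l(\tau)$ has mean square error per symbol

$$e_l=\min_\alpha\Big\{\big(1-\alpha\kappa_l(P_{1l}+\tau_l)\big)^2p_{2l}+\alpha^2(p_{1l}+\tau_l)\Big\}.$$

Subtracting this estimate and applying the maximum-entropy inequality gives

$$I(M;O(\tau'))-I(M;O(\tau))\le n\sum_l\mathcal C(\kappa_l^2\epsilon_le_l). \tag{7}$$

Under (1), $e_l\le P_{2l}/(1+\kappa_l^2(P_{1l}+\tau_l)P_{2l})$. Substituting this in (7) proves (6).

We use three points of the path:

$$s_l=\sigma_{2l}^2,\qquad m_l=\max\{\sigma_l^2,\sigma_{2l}^2\},\qquad t_l=\theta_l(P_{1l}+\sigma_l^2)-P_{1l}.$$

The hypotheses give $s\le m\le t$. Also $\kappa_l(P_{1l}+t_l)=\sqrt{\rho_{1l}}$.

Only the marginal channels affect reliability and equivocation, so we may take $Z=B(\sigma^2)$ and $Z_2=B(s)$. Then $Y_2=O(s)$, and $O(t)$ is $Y$ plus independent noise.

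**b) The equivocation at $O(m)$.** By data processing and Fano's inequality, $H(W|X_1+Z)\le H(W|Y)=o(n)$. Therefore, by (5),

$$H(W|O(m),X_2)=H(W|X_1+B(m))\le I(X_1;X_1+Z\mid X_1+B(m))+o(n)\le nC_w+o(n).$$

Moreover $I(W;X_2|O(m))\le I(X_1;X_2|O(m))$. Expanding the latter term, using the independence of the inputs, gives

$$H(W|O(m))\le I(X_2;O(m)|X_1)-I(X_2;O(m))+nC_w+o(n). \tag{8}$$

This step does not use the conditions on the gains.

**c) The sum bound.** We have

$$
\begin{aligned}
n(R+R_e)-o(n)&\overset{(a)}\le I(X_1;Y)+H(W|O(m))+n[\phi(m)-\phi(s)]\\
&\overset{(b)}\le I(X_1,X_2;Y)-I(X_2;O(m))+n[\phi(m)-\phi(s)+C_w]\\
&\overset{(c)}\le I(X_1,X_2;Y)-I(X_2;O(t))+n[\phi(t)-\phi(s)+C_w].
\end{aligned}
$$

Step $(a)$ uses Fano's inequality and (6) with $M=W$. Step $(b)$ uses (8) and $I(X_2;O(m)|X_1)\le I(X_2;Y|X_1)$. The latter holds because $O_l(m)$ has relay gain at most $\sqrt{\rho_{1l}}$ and noise variance at least $\sigma_l^2$. Step $(c)$ uses (6) with $M=X_2$.

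Put $v_l=P_{1l}+\rho_{1l}P_{2l}$. By the chain rule and (5),

$$
\begin{aligned}
I(X_1,X_2;Y)-I(X_2;O(t))&=I(X_1,X_2;Y)-I(X_1,X_2;O(t))+I(X_1;O(t)|X_2)\\
&\le n\sum_l\big[\mathcal C(v_l/\sigma_l^2)-\mathcal C(v_l/t_l)+\mathcal C(P_{1l}/t_l)\big].
\end{aligned}\tag{9}
$$

The last sum equals $\sum_l\mathcal C(v_l/\sigma_l^2)-\phi(t)$. Hence

$$R+R_e\le\sum_l\mathcal C(v_l/\sigma_l^2)-\phi(s)+C_w=\Sigma.$$

**d) Total power constraints.** Keep $\kappa,s,m,t$ at their values for the given allocation $\mathbf P$. Repeat the argument for a code with arbitrary powers $\mathbf p$, using (7) in place of (6) and evaluating $C_w$ and (9) at $\mathbf p$. This gives $R+R_e\le\bar\Sigma(\mathbf p)+o(1)$, where $\bar\Sigma(\mathbf P)=\Sigma(\mathbf P)$.

The function $\bar\Sigma$ is smooth, nondecreasing and concave. Indeed, $e_l$ is a minimum of nondecreasing affine functions of $\mathbf p$, and the summands in (5) are nondecreasing and concave in $v_l$.

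Now take independent white Gaussian inputs with powers $\mathbf p$. Then (9) holds with equality. The two terms from (7), applied with $M=X_2$, sum to at least $I(X_2;O(t))-I(X_2;Y_2)$. Hence, for these inputs,

$$\bar\Sigma(\mathbf p)\ge\tfrac1n\big[I(X_1,X_2;Y)-I(X_2;Y_2)\big]+C_w(\mathbf p)=\Sigma(\mathbf p).$$

Thus $\bar\Sigma-\Sigma$ has a minimum at $\mathbf P$, and the two gradients agree there. Concavity gives

$$\bar\Sigma(\mathbf p)\le\Sigma(\mathbf P)+\nabla\Sigma(\mathbf P)\cdot(\mathbf p-\mathbf P).$$

The partial derivatives are nonnegative and do not depend on $l$. The last term is therefore at most zero whenever $\mathbf p$ meets the total constraints. ∎

## Appendix II: Proof of Theorem 2

We use the mean value formulas of Siegel and Rogers [17], [18]. Let $\Lambda$ be a Haar-random lattice of covolume $\mathcal V$ in dimension at least 3. For nonnegative Borel functions $f$ and $g$,

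$$\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1{\mathcal V}\int f,\qquad \mathbb E\sum_{\substack{\lambda_1,\lambda_2\in\Lambda\\ \text{linearly independent}}}g(\lambda_1,\lambda_2)=\frac1{\mathcal V^2}\iint g. \tag{10}$$

Since the region is closed, we may assume $0<\Delta<C_0$. Fix

$$r>r_0:=\max\{0,\ G-2\Delta,\ G-\Delta-D\}.$$

**a) The input distribution.** Work on blocks of $k\ge3$ channel uses. Let $X_1$ and $X_2$ have independent centred Gaussian entries with variances $P_{jl}$, and put $U_l=\kappa_lP_{1l}X_{2l}$. Let

$$\gamma_l=\frac{P_{1l}\sigma_l^2}{P_{1l}+\sigma_l^2},\qquad \mathcal V=2^{k\Delta}\prod_l(2\pi e\gamma_l)^{k/2}.$$

Draw $\Lambda\subset\mathbb R^{kL}$ with covolume $\mathcal V$. Give each $\lambda\in\Lambda$ an independent uniform label $b(\lambda)\in\{1,\dots,\lceil2^{kr}\rceil\}$. Define $T=(T_1,T_2,T_3)$ by

$$T_1=X_1\bmod\Lambda,\qquad T_2=U\bmod\Lambda,\qquad T_3=b(U-T_2).$$

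For fixed $(\Lambda,b)$, the inputs are independent given $T$. We will use $T$ as a public time-sharing variable.

**b) Decoding.** Consider the $k\times2$ matrices

$$M_l=\left[\ \frac{X_{1l}+\theta_lU_l-\frac{P_{1l}}{P_{1l}+\sigma_l^2}Y_l}{\sqrt{\gamma_l}}\ ,\quad \frac{U_l-\mathbb E[U_l|Y_l]}{\sqrt{\Gamma_l\gamma_l}}\ \right].$$

The first numerator is the error in estimating $X_{1l}$ from $X_{1l}+Z_l$. It has variance $\gamma_l$ per symbol and is independent of $(U,Y)$. The second numerator has variance $\Gamma_l\gamma_l$ per symbol. Thus $M_l$ has independent standard Gaussian entries.

Fix $\epsilon>0$ and put $\eta=\frac L2\log(1+\epsilon)$. Given $Y$, call a pair $(x,u)$ typical if substituting it for $(X_1,U)$ gives $\|M_l\|_{\rm op}^2\le k(1+\epsilon)$ for all $l$. By the law of large numbers, the true pair is typical with probability tending to one. The decoder looks for the unique typical pair consistent with $T$.

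A competing pair is $(X_1+\lambda_1,U+\lambda_2)$ with $(\lambda_1,\lambda_2)\in\Lambda^2\setminus\{0\}$. If $\lambda_2\ne0$, its label matches with probability at most $2^{-kr}$. We condition on $(X_1,U,Y)$ and count typical competitors by (10). A ball of radius $\sqrt{kv}$ in $\mathbb R^k$ has volume at most $(2\pi ev)^{k/2}$. There are three cases.

1. If $\lambda_2=0$, the first column of $M_l$ confines $\lambda_{1l}$ to a ball of radius $\sqrt{k(1+\epsilon)\gamma_l}$. The expected count is at most $2^{k(\eta-\Delta)}$.

2. If $\lambda_1$ and $\lambda_2$ are linearly independent, the bounds on both columns confine them to a set of volume at most $\prod_l(2\pi e(1+\epsilon)\gamma_l)^k\Gamma_l^{k/2}$. The expected count is at most $2^{k(2\eta+G-2\Delta-r)}$.

3. Otherwise $(\lambda_1,\lambda_2)=(-p\lambda,q\lambda)$ for some $\lambda\in\Lambda\setminus\{0\}$ and integers $p$ and $q\ge1$. Then $M_l$ changes by $\lambda^{(l)}w_l^{\mathsf T}$, where $\lambda^{(l)}$ is component $l$ of $\lambda$ and
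$$w_l=\Big(\frac{q\theta_l-p}{\sqrt{\gamma_l}},\ \frac q{\sqrt{\Gamma_l\gamma_l}}\Big)^{\mathsf T}.$$
Multiplying by $w_l/\|w_l\|$ shows that $\lambda^{(l)}$ lies in a ball of radius $\sqrt{k(1+\epsilon)}/\|w_l\|$. The expected count is at most $\sum_{p,q}2^{k(\eta+G-\Delta-D(p,q)-r)}$.

Choose $\epsilon$ so small that $\eta<\Delta$ and $2\eta<r-r_0$. All the exponents are then negative. Each term in case 3 is at most its value at $k=3$, which is $O((p^2+q^2)^{-3L/2})$ and is summable. By dominated convergence, the average error probability tends to zero as $k\to\infty$.

Let $\Theta=\sum_{\lambda\in\Lambda}e^{-\pi\|\lambda\|^2}$. By (10), $\mathbb E\Theta=1+1/\mathcal V$. Markov's inequality lets us fix $(\Lambda,b)$ for each $k$ so that the error event $\mathcal E$ has probability $o(1)$ and $\log\Theta=O(k)$.

Given $T_1$, the vector $X_1$ lies in a coset of $\Lambda$. By Poisson summation, the sum of $e^{-\pi\|x\|^2}$ over any coset is at most $\Theta$. Applying Gibbs' inequality on $\mathcal E$, and then the Cauchy–Schwarz inequality, gives

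$$H(X_1|Y,T)\le1+\pi\log e\cdot\mathbb E\big[\|X_1\|^2\mathbf 1_{\mathcal E}\big]+\Pr(\mathcal E)\log\Theta=o(k).$$

Also $H(X_1|T)=h(X_1)-h(T_1)\ge h(X_1)-\log\mathcal V=k(C_0-\Delta)$. Hence

$$I(X_1;Y|T)\ge k(C_0-\Delta)-o(k). \tag{11}$$

**c) Leakage.** Let $S=X_1+U$. This is the endpoint $O(0)$ of the path in Appendix I. Since $T_2$ is a function of $(S,T_1)$, and $T_1$ is a function of $X_1$,

$$I(X_1;Y_2|T)\le I(X_1;Y_2,S,T_3|T_1)\le I(X_1;Y_2,S)+kr+1.$$

The last mutual information involves only jointly Gaussian variables. With $c_l=P_{1l}/(P_{1l}+\sigma_{2l}^2)$,

$$S_l-c_lY_{2l}=X_{1l}-c_l(X_{1l}+Z_{2l}).$$

This estimation error is independent of $(U,Y_2)$. Consequently

$$h(X_1|Y_2,S)=h(U|Y_2,S)=h(U|Y_2)=h(U|Y)+kA.$$

The conditional variances $\Gamma_l\gamma_l$ give $h(U|Y)=h(X_1)-kC_0+kG$. We obtain

$$I(X_1;Y_2|T)\le k(C_0-A-G+r)+1. \tag{12}$$

**d) The code.** Fix $R<C_0-\Delta$. By (11), we can take $k$ so large that $kR<I(X_1;Y|T)$. Over $\nu$ blocks, draw independent copies $T^{(1)},\dots,T^{(\nu)}$ of $T$. Draw $\lceil 2^{\nu kR}\rceil$ codewords independently, with independent blocks distributed as $X_1$ given $T^{(i)}$. All of these form the public code. In block $i$, the relay privately draws its input from the law of $X_2$ given $T^{(i)}$.

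Let $\nu\to\infty$. By the channel coding theorem, the error probability of the random code tends to zero in probability. Its average powers tend in probability to the $P_{jl}$. Its expected leakage is at most $\nu I(X_1;Y_2|T)$.

For any $\delta>0$, the leakage is at most $1+\delta$ times this bound with probability at least $\delta/(1+\delta)$. Hence some code has all these properties. Appending an arbitrarily small fraction of silent symbols enforces (1).

Finally, let $\delta\to0$, $k\to\infty$, $R\to C_0-\Delta$ and $r\to r_0$. By (12), the equivocation is at least $A+G-\Delta-r_0$, which is the right side of (3). ∎

## Appendix III: Converse for Theorem 4

We use the following consequence of [15, Propositions 1 and 2]. Suppose two random vectors in $\mathbb R^{nL}$ have second moments $O(n)$, and each contains an independent additive white Gaussian component of fixed positive variance. Then their differential entropies differ by at most $O(\sqrt n)$ times their quadratic Wasserstein distance.

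For a nonnegative vector $u$, let $J(u)=I\big(X_2;(\sqrt{u_l}X_{2l}+N_l)_l\big)$, where $N$ is independent standard Gaussian noise. Put

$$d_l=\frac{\rho_{1l}}{P_{1l}+\sigma_l^2},\qquad d_l^+=\frac{\rho_{1l}}{\sigma_l^2},\qquad f_l=\frac{\rho_{2l}}{P_{1l}+\sigma_{2l}^2},\qquad f_l^+=\frac{\rho_{2l}}{\sigma_{2l}^2}.$$

**a) Reduction to the relay signal.** Let $\tilde X$ be an independent white Gaussian input with powers $P_{1l}$. For codes with rate tending to $C_0$,

$$nC_0-o(n)\le I(X_1;Y)\le I(X_1;Y|X_2)\le nC_0-D_{\rm KL}(X_1+Z\,\|\,\tilde X+Z). \tag{13}$$

The divergence is thus $o(n)$. Talagrand's inequality [19] bounds the squared Wasserstein distance to this Gaussian law by a constant times the divergence. The distance is therefore $o(\sqrt n)$, and adding an independent vector to both sides does not increase it.

Since $\sigma_{2l}\ge\sigma_l$, replacing $X_1$ by $\tilde X$ changes each of $h(Y)$, $h(Y_2)$, $h(X_1+Z)$ and $h(X_1+Z_2)$ by $o(n)$. Hence

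$$I(X_2;Y)=J(d)+o(n),\qquad I(X_2;Y_2)=J(f)+o(n).$$

By the chain rule and (13),

$$J(d^+)-I(X_2;Y)=I(X_1;Y|X_2)-I(X_1;Y)=o(n).$$

Signal-to-noise ratios of conditionally independent observations add, and their information is subadditive. So, for each fixed integer $j\ge1$,

$$J(d+j(d^+-d))-J(d)\le j[J(d^+)-J(d)]=o(n).$$

As $d_l^+>d_l$ for every $l$, a large $j$ gives $J(f^+)\le J(d)+o(n)$. Now apply (8), in which $O(m)=Y_2$:

$$H(W|Y_2)\le nC_w+\min\{J(d),J(f^+)\}-J(f)+o(n). \tag{14}$$

**b) Gaussian relay signals suffice.** Let $\mu_l(u)$ be the minimum mean square error per symbol in estimating $X_{2l}$ from all the observations defining $J(u)$. Let $K_l$ be the corresponding conditional covariance matrix. The identities of [20], [21] give

$$\frac{\partial J}{\partial u_l}=\frac{n\log e}2\,\mu_l,\qquad \frac{\partial\mu_l}{\partial u_l}=-\frac1n\mathbb E\operatorname{tr}K_l^2\le-\mu_l^2.$$

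Also, $\mu_l$ is nonincreasing in every coordinate, and $\mu_l(u)\le P_{2l}/(1+u_lP_{2l})$.

If $d_l\ge f_l$, put $Q_l=P_{2l}$. If $d_l<f_l$, define $Q_l\in[0,P_{2l}]$ by $\mu_l(f)=Q_l/(1+f_lQ_l)$. The function $1/\mu_l(u)-u_l$ is nondecreasing in every coordinate. In the second case it follows that

$$\mu_l(u)\le\frac{Q_l}{1+u_lQ_l}\ \text{ for }u\ge f,\qquad \mu_l(u)\ge\frac{Q_l}{1+u_lQ_l}\ \text{ for }u\le f.$$

Integrate the gradient of $J$ along two paths. The first goes from $f$ up to $f^+$. The second goes from $f$ down to $\min\{d,f\}$ and then up to $d$. For both $u=f^+$ and $u=d$, with the same $Q$, this yields

$$J(u)-J(f)\le n\sum_l\big[\mathcal C(u_lQ_l)-\mathcal C(f_lQ_l)\big].$$

Substituting in (14) gives $\frac1nH(W|Y_2)\le\min\{F_1(Q),F_2(Q)\}+o(1)$. Maximizing over $Q$ completes the proof. ∎
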